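# A Short Proof of the Oracle Property of Covariance-Aware Sequential Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target mean is estimated with help from several source data sets, one would like to pool the compatible sources and ignore the others without knowing which are which. Jing, Chen, Duan, Wang and Zhang (2026) proved that their sequential shrinkage algorithm does this under a separation condition. It visits the homogeneous sources first, attains the oracle risk, and improves on single-step shrinkage. We give a short, self-contained proof of their theorem. The key observation is deterministic: at every step, the priority score of a source is determined up to constant factors by its distance from the *initial* estimator. Prioritization then needs only a crude chi-square tail bound, and the oracle risk follows separately from the law of large numbers. The proof uses fewer hypotheses, gives an exponential bound on the probability of a wrong ordering, and shows that every ordering of the sources attains the oracle risk.

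## 1 Introduction

Related data sets can reduce the variance of an estimator, but they introduce bias when their parameters differ from the target. Shrinkage balances these effects by letting the observed discrepancy decide how much to borrow (James and Stein, 1961; Green and Strawderman, 1991). With several sources, a single shrinkage step toward their pooled estimate may borrow very little, because one distant source can dominate the discrepancy.

Jing et al. (2026) address this problem by shrinking toward one source at a time, in an order chosen by a priority score. Their main result, Theorem 3.1, concerns sources whose distances from the target are either much smaller or much larger than the noise level. In that regime, the algorithm is asymptotically as accurate as an oracle that pools exactly the nearby sources.

Their proof, in Section F.2 of their supplement, is the only one we know. Three features make it long. First, it treats ordering and accuracy in a joint induction: the next source is chosen correctly because the current estimator is close to a pooled estimator, and closeness persists because the source was chosen correctly. A second induction handles the distant sources. Second, these inductions require three random quantities to be controlled over all subsets of the nearby sources, using two-sided exponential inequalities for Gaussian quadratic forms. Third, the exceptional events must be accounted for again in the risk. We show that ordering and accuracy can be proved independently of each other, and that this apparatus is then unnecessary.

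### 1.1 Main Contributions

The proof rests on one deterministic estimate. Let $\tilde\theta_j$ be the sample mean of data set $j$, with $j=1$ the target. Let $p$ be the dimension and $n$ the order of the sample sizes. At every step, whatever the data and the earlier choices, the score of an unused source satisfies

$$
\mathfrak S_j\asymp\frac{(p/n)^2}{p/n+\|\tilde\theta_j-\tilde\theta_1\|_Q^2}.\tag{1.1}
$$

The right side does not involve the current state. Prioritization therefore reduces to comparing $m-1$ initial distances, and no approximation of the path is needed.

For the risk, we discard the score and fix the order in advance. By the law of large numbers, each shrinkage multiplier tends to one for a homogeneous source and to zero for a heterogeneous source. All of the finitely many orders thus lead to the same oracle estimator, and so does any order chosen from the data. Since the steps have bounded length, convergence in probability gives convergence of the risk.

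This proves all three parts of the theorem without using any result of Jing et al. (2026). The same argument covers estimated covariances and asymptotically linear estimators.

### 1.2 Related Work

**Multi-source shrinkage.** The algorithm and the theorem are due to Jing et al. (2026). Several ingredients that we rederive also appear in their proof: the spectral bounds on the working covariance, the comparison with exact pooling, and the reason that single-step shrinkage fails. So does the bound on the step length, which they use to control the risk on an exceptional event. The new steps here are to deduce (1.1) from that bound and to remove the ordering from the risk analysis. Other multi-source procedures include the divide-and-shrink estimator of Wang and Lin (2026) and the convex aggregates of Blanchard et al. (2024). Chakraborty and Maity (2026) study the cost of adapting to unknown source biases.

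**Dimensional asymptotics.** The explanation of shrinkage through a law of large numbers for squared norms goes back to Stein (1956); see Beran (2010) for an account and Casella and Hwang (1982) for limiting risks. Our homogeneous step is an instance of this classical argument.

**Recursive estimation.** Precision-weighted pooling, carried out one source at a time, is the measurement update of Kalman (1960). Limiting the influence of each observation on that update is a familiar device in robust filtering (Ruckdeschel et al., 2012; Duran-Martin et al., 2024).

Section 2 describes the algorithm and states the theorem. Section 3 gives the extension, and Section 4 concludes. Complete proofs follow in the supplementary materials.

## 2 Sequential Shrinkage and Its Oracle Property

For $j=1,\dots,m$, let $\tilde\theta_j$ be the mean of $n_j$ independent observations from $\mathcal N(\theta_j^\star,\Sigma_j)$ on $\mathbb R^p$. The data sets are independent, and the matrices $\Gamma_j=\Sigma_j/n_j$ are known. The risk of an estimator $\hat\theta$ is

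$$
\mathcal R(\hat\theta)=\mathbb E\|\hat\theta-\theta_1^\star\|_Q^2,\qquad \|u\|_Q^2=u^\top Qu,
$$

where $q_-I\preceq Q\preceq q_+I$ for constants $q_\pm>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathcal I=\{2,\dots,m\}$.

**Algorithm 1** (Jing et al., 2026). Start from the state $(\hat\theta,V)=(\tilde\theta_1,\Gamma_1)$. For $\ell=1,\dots,m-1$:

1. For each unused $j\in\mathcal I$, compute the following, with $0/0=0$:
$$
\begin{gathered}
W_j=V(V+\Gamma_j)^{-1},\qquad D_j=W_j(\tilde\theta_j-\hat\theta),\qquad S_j=Q^{1/2}W_jVQ^{1/2},\\
s_j=\operatorname{Tr}S_j-\|S_j\|,\qquad \underline s_j=[\operatorname{Tr}S_j-2\|S_j\|]_+,\\
\gamma_j=\frac{s_j}{\|D_j\|_Q^2\vee s_j},\qquad \mathfrak S_j=2\gamma_j\underline s_j-\gamma_j^2\|D_j\|_Q^2 .
\end{gathered}
$$
2. Choose an unused source $j=j_\ell$ with the largest score $\mathfrak S_j$.
3. Mark $j$ as used, and update
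$$
\hat\theta\leftarrow\hat\theta+\gamma_jD_j,\qquad
V\leftarrow(I-\gamma_jW_j)V(I-\gamma_jW_j)^\top+\gamma_j^2W_j\Gamma_jW_j^\top .
$$

The final value of $\hat\theta$ is $\hat\theta_{\rm seq}$.

For $J\subseteq\mathcal I$, let $V_J=(\Gamma_1^{-1}+\sum_{j\in J}\Gamma_j^{-1})^{-1}$. This is the covariance obtained by pooling the target with the sources in $J$. The single-step competitor is

$$
\hat\theta_{\rm ss}=\tilde\theta_1+\frac{s}{\|D\|_Q^2\vee s}\,D,\qquad D=\sum_{j\in\mathcal I}V_{\mathcal I}\Gamma_j^{-1}(\tilde\theta_j-\tilde\theta_1).
$$

We allow any $0<s\le\operatorname{Tr}S$, where $S=Q^{1/2}(\Gamma_1-V_{\mathcal I})Q^{1/2}$. This includes the range $0<\operatorname{Tr}S-2\|S\|\le s\le\operatorname{Tr}S$ of Jing et al. (2026). All limits are taken as $n,p\to\infty$.

**Assumption 1.** We have $m=O(1)$ and $n_j\asymp n$. The sources split into nonempty disjoint sets $\mathcal I_0$ (homogeneous) and $\mathcal I_1$ (heterogeneous) with

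$$
\max_{j\in\mathcal I_0}\|\theta_j^\star-\theta_1^\star\|_Q\ll\sqrt{p/n}\ll\delta_{\min}:=\min_{j\in\mathcal I_1}\|\theta_j^\star-\theta_1^\star\|_Q .
$$

**Assumption 2.** There are constants $v_\pm>0$ such that $v_-I\preceq n\Gamma_j\preceq v_+I$ for all $j$.

Both assumptions are among those of Jing et al. (2026). Their further conditions on an effective dimension, $d_{\rm eff}>3$ and $d_{\rm eff}\asymp p$, need not be assumed. Let $m_0$ be the size of $\mathcal I_0$, and put

$$
\delta_{\max}=\max_{j\in\mathcal I_1}\|\theta_j^\star-\theta_1^\star\|_Q,\qquad
\delta_{\mathcal I}=\Big\|\sum_{j\in\mathcal I}V_{\mathcal I}\Gamma_j^{-1}(\theta_j^\star-\theta_1^\star)\Big\|_Q .
$$

**Theorem 2.1.** *Assumptions 1 and 2 imply the following.*

1. *For a constant $c>0$ and all large $n$,*
$$
\mathbb P\big(\{j_1,\dots,j_{m_0}\}=\mathcal I_0\big)\ge1-\exp(-cn\delta_{\min}^2).
$$
*In particular, this probability is eventually at least $1-\rho$ whenever $\rho=\rho_n\in(0,1)$ satisfies $p\gg\log(n\delta_{\max}^2/\rho)$.*

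2. *We have $\mathcal R(\hat\theta_{\rm seq})=\operatorname{Tr}(QV_{\mathcal I_0})+o(p/n)$. This remains true if step 2 of Algorithm 1 is replaced by any measurable rule for choosing an unused source.*

3. *If $\delta_{\mathcal I}\gg\sqrt{p/n}$, then $\mathcal R(\hat\theta_{\rm ss})-\mathcal R(\hat\theta_{\rm seq})\ge c'p/n$ for a constant $c'>0$ and all large $n$.*

Theorem 2.1 contains Theorem 3.1 of Jing et al. (2026) and adds to it in three ways. First, the failure probability is exponentially small in $n\delta_{\min}^2$. Second, the risk statements need no upper bound on $\delta_{\max}$. Third, the oracle risk comes from the shrinkage multipliers alone. The score may still matter in finite samples, or for sources whose discrepancy is comparable to the noise.

## 3 Extension to Estimated Covariances and Asymptotically Linear Estimators

The estimate (1.1) is deterministic, and the risk argument needs only a law of large numbers. We can therefore replace normality and known covariances by two weaker conditions.

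**Assumption 3.** We have $\tilde\theta_j=\theta_j^\star+n_j^{-1}\sum_{i=1}^{n_j}\xi_{ji}+r_j$ with $\mathbb E|r_j|^2=o(p/n)$. The $\xi_{ji}$ are mutually independent and centered, with covariance $\Sigma_j$ and $\max_{j,i}\mathbb E|\xi_{ji}|^4=O(p^2)$.

**Assumption 4.** The symmetric estimators $\hat\Sigma_j$ have eigenvalues in a fixed compact subset of $(0,\infty)$, and $\eta=\max_j\|\hat\Sigma_j-\Sigma_j\|\to0$ in probability.

The $\hat\Sigma_j$ may depend on the same data as the $\tilde\theta_j$. We use them in place of $\Sigma_j$ in both estimators, while $V_{\mathcal I_0}$ and $\delta_{\mathcal I}$ keep their population definitions.

**Proposition 3.1.** *Under Assumptions 1–4, without normality, $\mathbb P(\{j_1,\dots,j_{m_0}\}=\mathcal I_0)\to1$ and part 2 of Theorem 2.1 holds. Part 3 holds if also $\eta\,\delta_{\max}=o_{\mathbb P}(\delta_{\mathcal I})$. For Gaussian sample means, part 1 holds in full.*

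This includes the plug-in sequential theorem in Section C of Jing et al. (2026). For smooth $M$-estimators, their Sections F.4 and F.5 verify Assumptions 3 and 4 with $\eta=O_{\mathbb P}(\sqrt{p\log(n)/n})$, after which Proposition 3.1 replaces the rest of their argument. We do not reprove those model-specific expansions, and neither of our results relies on them.

## 4 Conclusion

Sequential shrinkage never moves farther than a constant multiple of the noise level from its starting point. This fixes the scores up to constants and makes distant sources negligible. On nearby sources, the law of large numbers turns the algorithm into ordinary pooling. Like the original theorem, the argument requires a bounded number of sources and well-conditioned covariances. A growing number of sources would call for a quantitative analysis.

## References

Beran, R. (2010). The unbearable transparency of Stein estimation. *IMS Collections*, 7:25–34.

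Blanchard, G., Fermanian, J.-B., and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

Casella, G. and Hwang, J. T. (1982). Limit expressions for the risk of James–Stein estimators. *Canadian Journal of Statistics*, 10:305–309.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Duran-Martin, G., Altamirano, M., Shestopaloff, A. Y., Sánchez-Betancourt, L., Knoblauch, J., Jones, M., Briol, F.-X., and Murphy, K. (2024). Outlier-robust Kalman filtering through generalised Bayes. arXiv:2405.05646.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86:1001–1006.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, 1:361–379.

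Jing, W., Chen, X., Duan, Y., Wang, K., and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Kalman, R. E. (1960). A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82:35–45.

Ruckdeschel, P., Spangl, B., and Pupashenko, D. (2012). Robust Kalman tracking and smoothing with propagating and non-propagating outliers. arXiv:1204.3358.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium*, 1:197–206.

Wang, R. and Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

---

# Supplementary Materials

Section A.1 rescales the problem and proves the deterministic estimate. Section A.2 proves Theorem 2.1, and Section A.3 proves Proposition 3.1.

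We write $\tau(A)=\operatorname{Tr}(A)/p$, so that $|\tau(A)|\le\|A\|$. For random scalars, vectors or matrices, $A\approx B$ means that the norm of $A-B$ tends to zero in probability. The identities

$$
AA'-BB'=(A-B)A'+B(A'-B'),\qquad A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}
$$

give Slutsky's rules in any dimension: $\approx$ is preserved by products when the factors have norm $O_{\mathbb P}(1)$, and by inversion when the inverses are bounded. By splitting the sequence of problems into finitely many subsequences, we may assume that $m$ and $\mathcal I_0$ are fixed.

## A Technical Proofs

### A.1 Proof of the Deterministic Estimate

Set

$$
X_j=\sqrt{n/p}\;Q^{1/2}(\tilde\theta_j-\theta_1^\star),\qquad
\mu_j=\sqrt{n/p}\;Q^{1/2}(\theta_j^\star-\theta_1^\star),\qquad
C_j=nQ^{1/2}\Gamma_jQ^{1/2}.
$$

The vectors $X_j\sim\mathcal N(\mu_j,C_j/p)$ are independent. With $a=q_-v_-$ and $b=q_+v_+$, the assumptions give

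$$
aI\preceq C_j\preceq bI,\qquad \mu_1=0,\qquad \max_{j\in\mathcal I_0}|\mu_j|\to0,\qquad R:=\min_{j\in\mathcal I_1}|\mu_j|\to\infty .
$$

In particular, $\mathbb E|X_j-\mu_j|^2\le b$.

Rescale the state in the same way: put $x=\sqrt{n/p}\,Q^{1/2}(\hat\theta-\theta_1^\star)$, and from now on write $V$ for $nQ^{1/2}VQ^{1/2}$. Multiply $s_j$, $\underline s_j$ and $\mathfrak S_j$ by $n/p$. The multipliers and the order are unchanged, and the risk equals $(p/n)\,\mathbb E|x|^2$. With the same letters for the rescaled quantities, Algorithm 1 reads

$$
\begin{gathered}
W_j=V(V+C_j)^{-1},\qquad S_j=W_jV,\qquad D_j=W_j(X_j-x),\\
s_j=\tau(S_j)-\|S_j\|/p,\qquad \underline s_j=[\tau(S_j)-2\|S_j\|/p]_+,\\
\gamma_j=\frac{s_j}{|D_j|^2\vee s_j},\qquad \mathfrak S_j=\gamma_j\big(2\underline s_j-\gamma_j|D_j|^2\big).
\end{gathered}
$$

Since $S_j=W_j(V+C_j)W_j^\top$ is symmetric, the update is

$$
x^+=x+\gamma_jD_j,\qquad V^+=V-\gamma_j(2-\gamma_j)S_j.\tag{A.1}
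$$

**Lemma A.1.** *Let $X_1,\dots,X_m$ be arbitrary vectors, let $aI\preceq C_j\preceq bI$, and put $d_j=1+|X_j-X_1|$. Process the sources in any order. If $p\ge p_0$, then in every state, including the last, $|x-X_1|\lesssim1$ and the eigenvalues of $V$ are $\asymp1$. For every unused $j$, the eigenvalues of $S_j$ are $\asymp1$, and*

$$
s_j\asymp1,\qquad \mathfrak S_j\asymp\gamma_j\asymp d_j^{-2},\qquad \gamma_j|D_j|\lesssim d_j^{-1}.\tag{A.2}
$$

*The threshold $p_0$ and the implied constants depend only on $a$, $b$ and $m$.*

*Proof.* We have $V-S_j=(V^{-1}+C_j^{-1})^{-1}$ and $0\le\gamma_j(2-\gamma_j)\le1$. Thus (A.1) gives

$$
V^{-1}\preceq(V^+)^{-1}\preceq V^{-1}+C_j^{-1},
$$

so $(a/m)I\preceq V\preceq bI$ throughout. Hence $W_j$, $S_j$ and their inverses have bounded norms, and the positive definite matrix $S_j$ has eigenvalues $\asymp1$. For large $p$, it follows that $s_j\asymp1$ and

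$$
2\underline s_j-s_j\ge\tau(S_j)-3\|S_j\|/p\gtrsim1 .
$$

Next, $\gamma_j\le1$ and $\gamma_j|D_j|^2\le s_j$, so each step has length $\gamma_j|D_j|\le\sqrt{s_j}\lesssim1$. There are fewer than $m$ steps, so $|x-X_1|\lesssim1$. Consequently,

$$
1+|D_j|\asymp1+|X_j-x|\asymp d_j .
$$

This gives $\gamma_j\asymp d_j^{-2}$ and $\gamma_j|D_j|\lesssim d_j^{-1}$. Finally, $\gamma_j(2\underline s_j-s_j)\le\mathfrak S_j\le2\gamma_js_j$, so $\mathfrak S_j\asymp\gamma_j$. $\square$

### A.2 Proof of the Results for Gaussian Means

*Proof of Theorem 2.1.*

**Part 1.** By (A.2), there is a constant $K\ge1$ such that $K^{-1}\le d_j^2\,\mathfrak S_j\le K$ at every step. Hence source $j$ is used before source $k$ whenever $Kd_j<d_k$.

Suppose that $|X_i-\mu_i|\le R/(8K)$ for all $i$. Then, for large $n$, all $j\in\mathcal I_0$ and $k\in\mathcal I_1$ satisfy

$$
Kd_j\le K(1+|\mu_j|)+R/4<3R/4\le d_k ,
$$

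so the homogeneous sources come first. The variable $|X_i-\mu_i|^2$ is stochastically dominated by $b\chi_p^2/p$, and $\mathbb Ee^{\chi_p^2/4}=2^{p/2}$. By Markov's inequality, the supposition fails with probability at most

$$
m\,2^{p/2}\exp\Big(-\frac{pR^2}{256\,bK^2}\Big)\le\exp(-cpR^2)=\exp(-cn\delta_{\min}^2)
$$

for large $n$, because $R\to\infty$. Since $n\delta_{\max}^2\to\infty$, the condition on $\rho$ gives $\log(1/\rho)\ll p\ll n\delta_{\min}^2$. The bound is therefore eventually at most $\rho$.

**Part 2.** We use the following law of large numbers. If $G\sim\mathcal N(\mu,A/p)$ with $|\mu|\to0$ and $\|A\|=O(1)$, then

$$
\mathbb E\big(|G|^2-\tau(A)\big)^2=\frac{2\tau(A^2)+4\mu^\top A\mu}{p}+|\mu|^4\longrightarrow0.\tag{A.3}
$$

For $J\subseteq\mathcal I$, define the exactly pooled state by

$$
B_J=\Big(\sum_{k\in\{1\}\cup J}C_k^{-1}\Big)^{-1},\qquad y_J=B_J\sum_{k\in\{1\}\cup J}C_k^{-1}X_k .
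$$

Here $\|B_J\|\le b$. If $J\subseteq\mathcal I_0$, then $y_J$ is Gaussian with covariance $B_J/p$ and $|\mathbb Ey_J|\to0$.

First process the sources in a fixed, nonrandom order. We claim that, at every step,

$$
x\approx y_J,\qquad V\approx B_J,\tag{A.4}
$$

where $J$ is the nonrandom set of homogeneous sources used so far. Initially, (A.4) holds with equality. Assume it holds at some step, and let $j$ be the next source.

If $j\in\mathcal I_1$, then $d_j\to\infty$ in probability. By (A.1) and Lemma A.1, $x^+\approx x$ and $V^+\approx V$. Since $J$ is unchanged, (A.4) persists.

If $j\in\mathcal I_0$, put

$$
W^\circ=B_J(B_J+C_j)^{-1},\qquad S^\circ=W^\circ B_J,\qquad D^\circ=W^\circ(X_j-y_J).
$$

Slutsky's rules and (A.4) give $W_j\approx W^\circ$, $S_j\approx S^\circ$ and $D_j\approx D^\circ$. Since $X_j$ is independent of $y_J$, the Gaussian vector $D^\circ$ has covariance $W^\circ(B_J+C_j)W^{\circ\top}/p=S^\circ/p$, and its mean tends to zero. Thus (A.3) yields

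$$
|D_j|^2\approx|D^\circ|^2\approx\tau(S^\circ)\approx\tau(S_j)\approx s_j .
$$

As $s_j\gtrsim1$, we obtain $\gamma_j\approx1$. Hence, by (A.1),

$$
x^+\approx y_J+D^\circ=y_{J\cup\{j\}},\qquad V^+\approx B_J-S^\circ=B_{J\cup\{j\}}.
$$

The two equalities follow from $B_{J\cup\{j\}}C_j^{-1}=W^\circ$ and $B_{J\cup\{j\}}B_J^{-1}=I-W^\circ$. This proves (A.4).

The output $x_\pi$ of each fixed order $\pi$ therefore satisfies $x_\pi\approx y:=y_{\mathcal I_0}$. Under any data-dependent order, the output $x$ is one of the $(m-1)!$ vectors $x_\pi$. Hence $|x-y|\le\max_\pi|x_\pi-y|\approx0$.

Lemma A.1 also gives $|x-y|\lesssim1+|X_1|+|y|$, and the right side has a bounded fourth moment by (A.3). So $|x-y|^2$ is uniformly integrable, and $\mathbb E|x-y|^2\to0$. By the triangle inequality in $L^2$,

$$
\mathbb E|x|^2=\mathbb E|y|^2+o(1)=\tau(B_{\mathcal I_0})+o(1).
$$

Multiplying by $p/n$ proves part 2.

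**Part 3.** After rescaling, the single-step estimator is $X_1+u$, where

$$
u=\frac{sD}{|D|^2\vee s},\qquad D=\sum_{j\in\mathcal I}B_{\mathcal I}C_j^{-1}(X_j-X_1),\qquad 0<s\le\tau(C_1-B_{\mathcal I})\le b .
$$

We have $|\mathbb ED|=\sqrt{n/p}\,\delta_{\mathcal I}\to\infty$ and $|D-\mathbb ED|=O_{\mathbb P}(1)$, so $|D|\to\infty$ in probability. Since $|u|\le\min(\sqrt b,\,b/|D|)$, bounded convergence gives $\mathbb E|u|^2\to0$. Thus $\mathbb E|X_1+u|^2=\tau(C_1)+o(1)$. Fix $j\in\mathcal I_0$. Part 2 and $B_{\mathcal I_0}\preceq B_{\{j\}}$ give

$$
\frac np\big[\mathcal R(\hat\theta_{\rm ss})-\mathcal R(\hat\theta_{\rm seq})\big]=\tau(C_1-B_{\mathcal I_0})+o(1)\ge\tau(C_1-B_{\{j\}})+o(1).
$$

Finally, $C_1-B_{\{j\}}=C_1(C_1+C_j)^{-1}C_1\succeq\frac{a^2}{2b}I$, which proves part 3. $\square$

### A.3 Proof of the Results in Section 3

*Proof of Proposition 3.1.* Write $X_j=L_j+e_j$, where $e_j=\sqrt{n/p}\,Q^{1/2}r_j$. Then $\mathbb E|e_j|^2\to0$, and the $L_j$ are independent with means $\mu_j$ and covariances $C_j/p$. The algorithm now uses matrices $\hat C_j\approx C_j$ that obey fixed spectral bounds, so Lemma A.1 applies to every realization.

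For the ordering, $d_j=O_{\mathbb P}(1)$ on $\mathcal I_0$, while $d_k\to\infty$ in probability on $\mathcal I_1$. Thus $Kd_j<d_k$ for all such pairs with probability tending to one. For Gaussian sample means, the proof of part 1 applies unchanged.

For the risk, define $y_J$ and $D^\circ$ using the vectors $L_k$ and the population matrices $C_k$. Each of $L_1$, $y_J$ and $D^\circ$ has the form $G=\mu+Z$, with the same mean $\mu$ and covariance $A/p$ as in the Gaussian case. Here $Z=\sum_iY_i$ has $O(n)$ independent centered terms with $\mathbb E|Y_i|^4=O(n^{-2})$. The terms in

$$
|Z|^2=\sum_i|Y_i|^2+2\sum_{i<k}Y_i^\top Y_k
$$

are uncorrelated, and $\mathbb E(Y_i^\top Y_k)^2=\operatorname{Tr}(\operatorname{Cov}Y_i\operatorname{Cov}Y_k)$. Therefore

$$
\operatorname{Var}|Z|^2\le\sum_i\mathbb E|Y_i|^4+2\tau(A^2)/p\to0 .
$$

Since $\mathbb E|Z|^2=\tau(A)$ and $|\mu|\to0$, the convergence in (A.3) still holds. The proof of (A.4) now applies, with $X_j\approx L_j$ and $\hat C_j\approx C_j$ included in the use of Slutsky's rules. The final domination becomes $|x-y|\lesssim1+|L_1|+|y|+|e_1|$. Its square is uniformly integrable because $\mathbb E|e_1|^2\to0$, and part 2 follows.

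For part 3, the inverse identity above shows that the estimated weights differ from $B_{\mathcal I}C_j^{-1}$ by $O(\eta)$ in norm. Hence

$$
|D|\ge\sqrt{n/p}\,\big[\delta_{\mathcal I}-O(\eta\,\delta_{\max})\big]-O_{\mathbb P}(1)\to\infty
$$

in probability. The rescaled size $s$ is still bounded by a constant, and $\mathbb E|X_1|^2=\tau(C_1)+o(1)$. The rest of the proof of part 3 is unchanged. $\square$
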